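# Optimal Levels of Reduced Bias Tail Index and Quantile Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced bias tail index estimators, with second order parameters estimated at an external level $k_1=[n^{1-\varepsilon}]$, are usually compared at their optimal levels $k$. We ask where those levels lie when the error of the external estimation is not neglected. We work in a differentiable version of the third order Hall class, with $\varepsilon<1/(1+4|\rho|)$, and minimize the median absolute error over $k\le n/\ln n$. Outside degenerate and boundary cases, the estimator $\overline M$ obeys an explicit dichotomy. Either its optimal level is of the order of $k_1$ and its error there is of order $k_1^{-1/2}$, which is $n^{-0.4975}$ for the customary $\varepsilon$, or it improves on the optimal Hill rate only by a factor $n^{\varepsilon|\rho|/(1+2|\rho|)}$, up to a logarithm. Neither rate is the one obtained with known second order parameters. In the first case the optimal level, when asymptotically unique, can be estimated consistently, but no statistic attains the corresponding error at all nearby parents. Under explicit sign conditions we obtain similar levels for two high quantile estimators.

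*AMS 2000 subject classification:* Primary 62G32; Secondary 62G20.
*Keywords and phrases:* Heavy tails, bias reduction, optimal sample fraction, high quantiles.

## 1 Introduction

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. sample from a distribution function $F$, with tail quantile function $U(x)=F^{\leftarrow}(1-1/x)$. We assume that $\ln U$ is locally absolutely continuous for large $x$ and that $\eta(s):=xU'(x)/U(x)|_{x=1/s}$ satisfies
$$\eta(s)=\gamma\{1+\beta s^{r}+\xi\beta^2s^{2r}+o(s^{2r})\},\qquad s\downarrow0, \tag{1.1}$$
with $\gamma>0$, $r=-\rho>0$, $\beta\ne0$ and $\xi\in\mathbb R$. This is the differentiable form of the sub-class of Hall's class used by Beirlant, Figueiredo, Gomes and Vandewalle (2008). It contains the Burr ($\xi=1$) and Fréchet ($r=1$, $\beta=1/2$, $\xi=5/3$) models.

With $U_i=i(\ln X_{n-i+1,n}-\ln X_{n-i,n})$, put
$$D_k(a)=\frac1k\sum_{i=1}^k\Big(\frac i{k+1}\Big)^aU_i,\qquad d_k(a)=\frac1k\sum_{i=1}^k\Big(\frac i{k+1}\Big)^a .$$
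Then $H_k=D_k(0)$ is the Hill (1975) estimator, whose optimal error is of order $n^{-r/(1+2r)}$. Let $\hat r=-\hat\rho_\tau$ be the estimator of Fraga Alves *et al.* (2003), recalled in section 2, computed at a level $k_1$. Following Gomes and Martins (2002), put
$$\hat y_k=\frac{D_k(\hat r)-d_k(\hat r)D_k(0)}{D_k(2\hat r)-d_k(\hat r)D_k(\hat r)},\qquad \hat\beta=\hat y_{k_1}\Big(\frac{n+1}{k_1+1}\Big)^{\hat r}.$$
Beirlant *et al.* (2008) study the three estimators
$$M_k=H_k-\hat y_kD_k(\hat r),\qquad \overline M_k=H_k-\hat\beta\Big(\frac kn\Big)^{\hat r}D_k(\hat r),\qquad \overline{\overline M}_k=H_k-\hat\beta\Big(\frac kn\Big)^{\hat r}D_{\hat k_0}(\hat r),$$
where $\hat k_0$ is the plug-in version of $k_0=[\{(1+2r)n^{2r}/(2r\beta^2)\}^{1/(1+2r)}]$. The first two are due to Gomes and Martins (2002) and Gomes *et al.* (2007). They take $k_1=[n^{0.995}]$, rank the associated quantile estimators by their simulated errors at the best $k$, and note that they have no estimator of that level.

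Later work treats optimal levels under a third order framework (Caeiro *et al.*, 2009; Caeiro and Gomes, 2011) and selects them by the bootstrap (Gomes *et al.*, 2012). With $(\beta,\rho)$ known and $\xi\neq1$, the optimal level is of order $n^{4r/(1+4r)}$ and the error is of order $n^{-2r/(1+4r)}$. To pass to estimated parameters one assumes that $k=o(k_1)$ and that $(\hat\rho-\rho)\ln(k/k_1)=o_p\{k^{-1/2}(n/k)^{r}\}$; see Henriques-Rodrigues *et al.* (2026, Theorem 4.1) for a recent statement. For $k_1=[n^{0.995}]$ this last condition generally fails at those levels.

Our question is therefore: *what are the optimal level and the optimal error of the estimators as they are actually defined?* The answer depends on the levels $k$ comparable with $k_1$, where the biases of $\hat\beta$ and $\hat\rho$ can cancel the third order bias. As far as we know, this cancellation has not been studied.

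Except in section 6 we assume (1.1) and
$$k_1=[n^{1-\varepsilon}],\qquad 0<\varepsilon<1/(1+4r). \tag{1.2}$$
For $\varepsilon=0.005$ this means $|\rho|<49.75$. The estimators are ratios for which we have no moment bounds, so we measure accuracy by the median $e_n(T)$ of $|T-\gamma|$. We write
$$e_n^*(\overline M)=\min_{1\le k\le n/\ln n}e_n(\overline M_k),$$
and call a minimizer an *optimal level*. The estimators may be given any value where they are undefined.

Section 2 gives expansions of $\hat r$ and $\hat y_k$. Section 3 contains the main result, Theorem 3.1. Section 4 deals with adaptive levels, section 5 with high quantiles, and section 6 with Burr parents when $k_1$ is proportional to $n$. Section 7 collects some comments.

## 2 The second order parameters' estimators at the external level

We use the notation
$$q=\frac1{1+r},\quad w=\frac1{1+2r},\quad \kappa=\xi-1,\quad y(s)=\beta s^r,\quad s_1=\frac{k_1}n,\quad y_1=y(s_1).$$
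By (1.2), $y_1\ln n\to0$ and $k_1^{-1/2}=o(y_1^2)$. An error $o(y_1^2)$ may thus be much larger than the standard deviation, and we must center all statistics at their exact population values.

### 2.1 A representation with exact centering

Let $Y_i=\ln X_{n-i+1,n}-\ln X_{n-k,n}$ and $M_k^{(j)}=k^{-1}\sum_{i\le k}Y_i^j$. The population counterparts of $Y_i$, $M_k^{(j)}$ and $D_k(a)$ are
$$\ell_s(u)=\int_u^1\eta(sv)\frac{dv}v,\qquad m_j(s)=\int_0^1\ell_s^j(u)\,du,\qquad \Delta(a,s)=\int_0^1u^a\eta(su)\,du .$$
By Rényi's representation, we may write $X_{n-i+1,n}=U(e^{Z_i})$ with $Z_i=\sum_{l=i}^nE_l/l$ and $E_l$ independent standard exponential. Put
$$S_k[g]=k^{-1/2}\sum_{l=1}^kg\Big(\frac l{k+1}\Big)(E_l-1),\qquad g_j(u)=\sum_{l=0}^{j-1}\frac{(-\ln u)^l}{l!}.$$

**Lemma 2.1.** *Let $k\to\infty$ and $s=k/n\to0$. Uniformly for $a$ in bounded subsets of $[0,\infty)$, and for $j=1,2,3$,*
$$D_k(a)=\Delta(a,s)+\gamma k^{-1/2}\{S_k[u^a]+o_p(1)\},$$
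$$M_k^{(j)}=m_j(s)+j!\,\gamma^jk^{-1/2}\{S_k[g_j]+o_p(1)\}.$$
*Moreover, $S_k[u^a]=O_p(1)$ uniformly, and $S_k[u^{\hat a}]=S_k[u^a]+o_p(1)$ whenever $\hat a\to a>0$ in probability.*

*If instead $k/n\to s_0\in(0,1)$ and $\eta$ exists and is bounded on $(0,s']$ for some $s'>s_0$, then $D_k(a)-\Delta(a,s)$ and $M^{(j)}_k-m_j(s)$ are $O_p(n^{-1/2})$, with the same uniformity.*

*Proof.* Put $z_i=\ln(n/i)$ and $\zeta_i=\sum_{l=i}^k(E_l-1)/l$. Both $Z_i-z_i$ and $\zeta_i$ have $L^4$ norm $O(i^{-1/2})$. Let $\omega_n=\sup_{u\le2s}|\eta(u)-\gamma|$, which tends to zero. The function $\ln U(e^z)-\gamma z$ is $\omega_n$-Lipschitz for $z\ge-\ln(2s)$. Hence, with probability tending to one, for all $i\le k$,
$$Y_i=\ell_s(i/k)+\gamma\zeta_i+\upsilon_i,\qquad|\upsilon_i|\le\gamma/i+\omega_n\big(|Z_i-z_i|+|Z_{k+1}-z_k|\big). \tag{2.1}$$

With $\pi_i=i^{1+a}/(k+1)^a$, summation by parts gives $D_k(a)=k^{-1}\sum_i(\pi_i-\pi_{i-1})Y_i$, where $0\le\pi_i-\pi_{i-1}\le1+a$. The first term of (2.1) contributes
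$$\int_0^1(1+a)u^a\ell_s(u)\,du+O(\ln k/k)=\Delta(a,s)+O(\ln k/k).$$
The second contributes exactly $\gamma k^{-1/2}S_k[u^a]$, and the third $O_p(\ln k/k+\omega_nk^{-1/2})$.

For $M_k^{(j)}$, expand the $j$-th power of (2.1) and use $\ell_s(u)=-(\gamma+O(\omega_n))\ln u$. This gives
$$M_k^{(j)}=m_j(s)+\frac{j\gamma^j}k\sum_{i\le k}\ln^{j-1}(k/i)\,\zeta_i+O_p\Big(\frac{\ln^3k}k+\frac{\omega_n}{\sqrt k}\Big).$$
Now interchange the summations and use $l^{-1}\sum_{i\le l}\ln^{j-1}(k/i)=(j-1)!\,g_j(l/(k+1))+O(\ln^2k/l)$.

The assertions on $S_k$ follow from summation by parts and Kolmogorov's inequality. Indeed, $u^a$ has variation at most one on $[0,1]$, and $u^a\ln u$ has bounded variation locally uniformly in $a>0$. For the last assertion replace $2s$ by $s'$, so that $\omega_n=O(1)$. □

### 2.2 The shape second order parameter

For real $\tau$, let $L_j=j\{(M_{k_1}^{(j)}/j!)^{\tau/j}-1\}/\tau$, read as $\ln(M^{(j)}_{k_1}/j!)$ when $\tau=0$. The estimator of Fraga Alves *et al.* (2003) can be written
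$$\hat r=\max(0,P/Q),\qquad P=3L_1-3L_2+L_3,\qquad Q=-L_1+2L_2-L_3 .$$
Let $\bar r$ be the same function of $m_1(s_1),m_2(s_1),m_3(s_1)$. Define
$$\delta=\frac{2(1+r)^3}{(1+2r)^3}(\xi r-1-2r)+\frac{(2+r)^2}{2(1+r)^2}+\frac{\tau r(3+r)(3+2r)}{12(1+r)^2}, \tag{2.2}$$
$$h(u)=\frac{(1+r)^3}r\Big\{1+(2+r)\ln u+\frac{1+r}2\ln^2u\Big\}.$$
The bias coefficient $\delta$ and the variance $\int_0^1h^2$ are known from Fraga Alves *et al.* (2003). We need the following version, centered at $\bar r$.

**Proposition 2.1.** *We have $\bar r=r+\delta y_1+o(y_1)$ and $y_1\sqrt{k_1}\,(\hat r-\bar r)=S_{k_1}[h]+o_p(1)$.*

*Proof.* The ratio $P/Q$ does not change if the $j$-th moment is divided by $\gamma^j$, and we do so. Uniformly in $u$,
$$\ell_{s_1}(u)/\gamma=-\ln u+y_1\frac{1-u^r}r+\xi y_1^2\frac{1-u^{2r}}{2r}+o(y_1^2).$$
Integration shows that the population value of $L_j$ is
$$\bar L_j=I_jy_1+\big\{\xi J_j+K_j-\tfrac12(1-\tau/j)I_j^2\big\}y_1^2+o(y_1^2),$$
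where
$$I_j=\frac{1-q^j}r,\qquad J_j=\frac{1-w^j}{2r},\qquad K_j=\frac{1-2q^{j-1}+w^{j-1}}{2r^2}.$$
Hence $\bar Q\sim rq^3y_1$. Write $\Lambda(L)=P-rQ=(3+r)L_1-(3+2r)L_2+(1+r)L_3$. Direct substitution gives
$$\Lambda(I)=0,\qquad\Lambda(J)=2r^2w^3,\qquad\Lambda(K)=-2rw^2,$$
$$\Lambda(I^2)=-rq^3(1+q)^2,\qquad\Lambda(I^2/j)=r^2q^3(2q+1)(q+2)/6 .$$
The first claim follows from $\bar r-r=\Lambda(\bar L)/\bar Q$.

By Lemma 2.1, $L_j-\bar L_j=k_1^{-1/2}\{S_{k_1}[g_j]+o_p(1)\}$. Thus $Q/\bar Q\to1$ in probability, and $\hat r-\bar r=\{\Lambda(L-\bar L)+o_p(k_1^{-1/2})\}/Q$. Finally, $\Lambda(g)=rq^3h$. □

### 2.3 The scale second order parameter

Let $\bar y(s)$ be the root in $y$ of $\Psi_s(y,\bar r)=0$, where
$$\Psi_s(y,a)=\gamma^{-1}\int_0^1\Big(u^a-\frac1{1+a}\Big)(1-yu^a)\,\eta(su)\,du .$$
Put $c_r=1/r-q-w$, and note that $q(c_r+q)=w/r$.

**Proposition 2.2.** *If $k/k_1\to v\in(0,\infty)$ and $s=k/n$, then*
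$$\bar y(s)=y(s)\{1+a_vy_1+o(y_1)\},\qquad a_v=\frac{2(1+r)}{1+3r}\,\kappa v^r-c_r\delta,$$
$$\sqrt{k_1}\,\{\hat y_k-\bar y(s)\}=\frac{S_k[u^r-q]}{\sqrt v\;r^2q^2w}-c_rv^rS_{k_1}[h]+o_p(1).$$

*Proof.* Elementary integration gives
$$\int_0^1(u^r-q)\,\big(u^r,\ u^r\ln u,\ u^{2r}\big)\,du=r^2q^2w\,\Big(1,\ c_r,\ \frac{2(1+r)}{1+3r}\Big). \tag{2.3}$$
For $y=y(s)(1+a_vy_1)$ we have, uniformly in $u$,
$$(1-yu^{\bar r})\eta(su)/\gamma=1+y(s)y_1\{\kappa v^ru^{2r}-u^r(a_v+\delta\ln u)\}+o(y_1^2).$$
By (2.3), the expression in braces is orthogonal to $u^r-q$, so that $\Psi_s(y,\bar r)=o(y_1^2)$. The function $\Psi_s$ is affine in $y$, with slope tending to $-r^2q^2w$. This proves the first claim.

Lemma 2.1 and $d_k(a)=1/(1+a)+O(1/k)$ give $\hat y_k=o_p(1)$, and then
$$\Psi_s(\hat y_k,\hat r)=-k^{-1/2}\{S_k[u^r-q]+o_p(1)\}.$$
For $a$ between $\bar r$ and $\hat r$, the function $(1-\bar y(s)u^a)\eta(su)/\gamma$ equals $1+o_p(y_1)$. Since $u^a\ln u+(1+a)^{-2}$ integrates to zero, (2.3) yields
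$$\partial_a\Psi_s(\bar y(s),a)=-y_1v^r\{r^2q^2w\,c_r+o_p(1)\}.$$
The second claim follows from the mean value theorem and Proposition 2.1. □

## 3 Tail index estimation at optimal levels

### 3.1 The estimator $\overline M$ at an arbitrary level

Write $t=k/k_1$, and define
$$\mu_n(t)=\Delta(0,ts_1)-\bar y(s_1)\,t^{\bar r}\Delta(\bar r,ts_1),$$
$$B(t)=t^r\Big\{\kappa\Big(wt^r-\frac2{1+3r}\Big)-\delta\Big(q\ln t-\frac wr\Big)\Big\},\qquad \Omega(t)=t^r(1+|\ln t|+t^r).$$
Let $\sigma^2(t)=\int_0^\infty\psi_t^2$, where
$$\psi_t(u)=\frac{1_{\{u\le t\}}}t-t^r\Big\{\frac{u^r-q}{r^2qw}+\Big(q\ln t-\frac wr\Big)h(u)\Big\}1_{\{u\le1\}} .$$
Since $\int\psi_t=1$, we have $\sigma(t)>0$.

**Proposition 3.1.** *For every intermediate sequence $k$, whatever its size relative to $k_1$,*
$$\mu_n(t)-\gamma=\gamma y_1^2\{B(t)+o(\Omega(t))\}, \tag{3.1}$$
$$\overline M_k-\mu_n(t)=\gamma k^{-1/2}\{S_k[1]+o_p(1)\}+O_p\big(k_1^{-1/2}t^r(1+|\ln t|)\big). \tag{3.2}$$
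*If $t\to t_*\in(0,\infty)$, then $\sqrt{k_1}\{\overline M_k-\mu_n(t)\}\xrightarrow{d}Normal(0,\gamma^2\sigma^2(t_*))$.*

*Proof.* Put $s=ts_1$ and $y=y(s)=y_1t^r$. As $|\ln t|\le\ln n$, we have $t^{\bar r}=t^r\{1+(\delta+o(1))y_1\ln t\}$. Also
$$\Delta(0,s)/\gamma=1+qy+\xi wy^2+o(y^2),\qquad\Delta(\bar r,s)/\gamma=q-q^2\delta y_1+wy+o(|y_1|+|y|).$$
Together with Proposition 2.2, these give
$$\mu_n(t)/\gamma-1=\kappa wy^2-q\,yy_1(a_1+\delta\ln t-\delta q)+o(y_1^2\Omega(t)),$$
which is (3.1). This computation does not require $tk_1$ to be an integer.

Next, $\overline M_k=H_k-\hat y_{k_1}t^{\hat r}D_k(\hat r)\{1+O_p(1/k_1)\}$. Replacing $D_k(\hat r)$ by $\Delta(\hat r,s)$ costs $O_p(|y|k^{-1/2})=o_p(k^{-1/2})$. By the mean value theorem, $\hat y_{k_1}t^{\hat r}\Delta(\hat r,s)-\bar y(s_1)t^{\bar r}\Delta(\bar r,s)$ equals
$$\gamma t^r\Big[(q+o_p(1))\{\hat y_{k_1}-\bar y(s_1)\}+y_1(\hat r-\bar r)\{q\ln t-q^2+o_p(1+|\ln t|)\}\Big].$$
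Lemma 2.1 and Propositions 2.1 and 2.2 now give (3.2). When $t\to t_*$ they give
$$\frac{\sqrt{k_1}}\gamma\{\overline M_k-\mu_n(t)\}=\frac{S_k[1]}{\sqrt t}-t^r\Big\{\frac{S_{k_1}[u^r-q]}{r^2qw}+\Big(q\ln t-\frac wr\Big)S_{k_1}[h]\Big\}+o_p(1).$$
The leading term is a weighted sum of the $E_l-1$, with weights $O(k_1^{-1/2}\ln^2k_1)$ and limiting variance $\sigma^2(t_*)$. Lindeberg's theorem applies. □

The last term of (3.2) is $o_p(y_1^2\Omega(t))$. Consequently, along any intermediate sequence on which $|B(t)|\asymp\Omega(t)$,
$$e_n(\overline M_k)\asymp k^{-1/2}+y_1^2\,\Omega(t). \tag{3.3}$$
The condition $|B|\asymp\Omega$ holds as $t\to0$ if $\delta\neq0$, and as $t\to\infty$ if $\kappa\ne0$.

### 3.2 The optimal level

We first determine when $B$ changes sign. Put $b=(1+r)/(1+2r)$ and $x=t^r$. Then
$$B(t)=wx\Big\{\kappa\Big(x-\frac2{2-b}\Big)-\frac\delta{rb}(\ln x-b)\Big\}.$$
If exactly one of $\kappa,\delta$ vanishes, or if $\kappa\delta<0$, the expression in braces is strictly monotone and has one simple zero. For $\kappa\delta\ne0$ put
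$$\lambda=\frac{\delta}{rb\,\kappa}.$$
If $\lambda>0$, the expression in braces, divided by $\kappa$, is convex and tends to $+\infty$ at both ends. Its minimum is $\lambda(1+b-\ln\lambda)-2/(2-b)$.

The concave function $\lambda(1+b-\ln\lambda)$ has maximum $e^b$, and $e^b>2/(2-b)$ for $0<b<1$. Hence the equation
$$\lambda(1+b-\ln\lambda)=\frac2{2-b}$$
has two roots $0<\lambda_-<\lambda_+$, depending only on $r$. For $\lambda\notin[\lambda_-,\lambda_+]$ the function $B$ has one or two zeros, all simple. For $\lambda\in(\lambda_-,\lambda_+)$ it has none.

**Theorem 3.1.** *Assume (1.1) and (1.2).*

*(i) If $B$ changes sign at $t_0$, there are deterministic levels $k_n\sim t_0k_1$ such that*
$$\sqrt{k_1}\,(\overline M_{k_n}-\gamma)\xrightarrow{d}Normal(0,\gamma^2\sigma^2(t_0)).$$

*(ii) If $\kappa\delta\ne0$ and $\lambda\notin[\lambda_-,\lambda_+]$, then*
$$\sqrt{k_1}\;e_n^*(\overline M)\longrightarrow\gamma\,\Phi^{-1}(3/4)\min\{\sigma(t):B(t)=0\},$$
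*where $\Phi$ is the standard normal distribution function. For optimal levels, $k/k_1$ accumulates only at the zeros attaining this minimum.*

*(iii) If $\kappa\delta\ne0$ and $\lambda\in(\lambda_-,\lambda_+)$, then optimal levels are of the exact order of*
$$k_*=\big(n^{r(1+\varepsilon)}/\ln n\big)^{2/(1+2r)},$$
*and $e_n^*(\overline M)\asymp k_*^{-1/2}$.*

*Proof.* (i) Since $\Delta(a,s)=s^{-1-a}\int_0^su^a\eta(u)\,du$, the functions $\mu_n$ are Lipschitz near $t_0$, uniformly in $n$. By (3.1) and the intermediate value theorem, there are $t_n\to t_0$ with $\mu_n(t_n)=\gamma$. For $k_n=[t_nk_1]$ we get $\mu_n(k_n/k_1)=\gamma+O(1/k_1)$, and Proposition 3.1 applies.

For (ii) and (iii), take any levels $k\le n/\ln n$ and pass to subsequences along which $k$ is constant or tends to infinity, and $t\to t_*\in[0,\infty]$. If $k$ is constant, then $\overline M_k=H_k+o_p(1)$ has a continuous limit law, and $e_n(\overline M_k)$ stays away from zero. We may therefore assume $k\to\infty$.

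(ii) If $t_*$ is $0$, $\infty$, or a point with $B(t_*)\neq0$, then (3.3) gives $\sqrt{k_1}\,e_n(\overline M_k)\to\infty$. Otherwise, $\sqrt{k_1}(\overline M_k-\gamma)$ is a deterministic sequence plus a variable converging to $Normal(0,\gamma^2\sigma^2(t_*))$. The median absolute value of a shifted centered normal variable is smallest at zero shift. Hence
$$\liminf\sqrt{k_1}\,e_n(\overline M_k)\ge\gamma\Phi^{-1}(3/4)\sigma(t_*).$$
By (i), this bound is attained at every zero of $B$.

(iii) Now $|B|\asymp\Omega$ on all of $(0,\infty)$, so (3.3) always holds. By (1.2), $k_*/k_1$ tends to zero polynomially fast. Therefore
$$y_1^2\Omega(k_*/k_1)\asymp n^{-\varepsilon r}(k_*/n)^r\ln n=k_*^{-1/2}.$$
If $k/k_*\to0$, the first term of (3.3) is of larger order than $k_*^{-1/2}$. If $k/k_*\to\infty$, so is the second, because $\Omega$ is regularly varying at zero with index $r>0$ and is bounded below on every $[c,\infty)$, $c>0$. □

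By (1.2), the rate in (ii) is polynomially faster than $n^{-2r/(1+4r)}$, and the rate in (iii) is polynomially slower. The level suggested by the theory with known parameters can be a poor choice in both cases.

**Corollary 3.1.** *Assume (1.1), (1.2) and $\delta\ne0$. If $k\asymp n^{4r/(1+4r)}$, then*
$$e_n(\overline M_k)\asymp n^{-r/(1+4r)-\varepsilon r}\ln n .$$
*This is of larger order than the optimal error of the Hill estimator whenever $\varepsilon\le2r/\{(1+2r)(1+4r)\}$. For $\varepsilon=0.005$, that includes all $0.003\le|\rho|\le49$.*

*Proof.* By (1.2), $t\to0$ polynomially fast and the second term of (3.3) dominates. □

**Remark 3.1.** The parents simulated by Beirlant *et al.* (2008) illustrate the theorem.

- For a Burr parent $\kappa=0$. If $\delta\ne0$, which holds for $\rho\in\{-0.5,-1,-2\}$ and $\tau\in\{0,1\}$, part (i) applies with $t_0=e^{b/r}$ and $\sigma^2(t_0)=e^{-b/r}+(1+2r)e^{2b}/r^2$.
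- For a Fréchet parent $\lambda_-\approx0.79$ and $\lambda_+\approx3.41$, while $\lambda=217/288\approx0.75$ for $\tau=0$ and $\lambda=487/288\approx1.69$ for $\tau=1$. With $\varepsilon=0.005$, the optimal error is thus of order $n^{-0.4975}$ for $\tau=0$, and $n^{-0.335}(\ln n)^{1/3}$ for $\tau=1$.

### 3.3 The estimators $M$ and $\overline{\overline M}$

When the cancellation fails for $\overline M$, it occurs for $M$, unless $\kappa=\delta=0$.

**Proposition 3.2.** *Assume (1.1) and (1.2). If $\kappa\delta>0$, there are deterministic levels $k_n\asymp k_1$ with $M_{k_n}-\gamma=O_p(k_1^{-1/2})$. Hence, whenever $(\kappa,\delta)\ne(0,0)$, at least one of $M$ and $\overline M$ has error $O_p(k_1^{-1/2})$ at suitable deterministic levels.*

*Proof.* For $t$ in a compact subset of $(0,\infty)$, the results of section 2 give $M_k=\mu_n^M(t)+O_p(k_1^{-1/2})$, where
$$\mu_n^M(t)=\Delta(0,ts_1)-\bar y(ts_1)\Delta(\bar r,ts_1)=\gamma+\gamma y_1^2\Big\{wt^r\Big(\frac\delta r-\frac{1+r}{1+3r}\kappa t^r\Big)+o(1)\Big\}.$$
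The leading function changes sign when $\kappa\delta>0$, and we argue as in Theorem 3.1(i). If $\kappa\delta\le0$ and $(\kappa,\delta)\neq(0,0)$, then $B$ changes sign. □

The estimator $\overline{\overline M}$ behaves differently, because it inherits the noise of the level $k_0$.

**Proposition 3.3.** *Assume (1.1), $\xi\delta\ne0$ and $0<\varepsilon<(1+2r)^{-2}$. Then $e_n^*(\overline{\overline M})\ge c\,n^{-r/(1+2r)-\varepsilon r}$ for some $c>0$ and all large $n$. This order is attained if $B(t)+wt^{2r}$ changes sign.*

*Proof.* The condition on $\varepsilon$ implies (1.2). Since $(\hat r-r)\ln n\to0$ and $\hat\beta\to\beta$ in probability, $\hat k_0/k_0\to1$ in probability. Uniformly in $i\le2k_0$, we have $U_i=\gamma E_i\{1+O_p(k_0^{-1/2})\}$, because $\sqrt{k_0}\,y(k_0/n)$ converges.

By Kolmogorov's inequality and summation by parts, the terms with index between $k_0$ and $\hat k_0$ therefore change $D_k(\hat r)-\gamma d_k(\hat r)$ by $o_p(k_0^{-1/2})$. Lemma 2.1 at the level $k_0$ then gives
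$$D_{\hat k_0}(\hat r)=\gamma/(1+\hat r)+\gamma k_0^{-1/2}G_n,$$
where $G_n$ converges to a normal variable of variance $w$.

Repeat the proof of Proposition 3.1 with $\gamma/(1+a)$ in place of $\Delta(a,s)$ in the correction term. Formula (3.1) holds with $B(t)+wt^{2r}$ in place of $B(t)$, and (3.2) acquires the term $-\gamma y_1t^rk_0^{-1/2}G_n\{1+o_p(1)\}$. The condition on $\varepsilon$ gives
$$k_1^{-1/2}\ll|y_1|k_0^{-1/2}\ll y_1^2 .$$
If $t\to t_*\in(0,\infty)$, the new term is the dominant random term. The error is then at least of order $|y_1|k_0^{-1/2}\asymp n^{-r/(1+2r)-\varepsilon r}$, and of exactly this order at a zero of the centered bias. If $t\to0$ or $t\to\infty$, then (3.3) holds for $\overline{\overline M}$, since $\xi\delta\neq0$. The error is then at least of order $k_*^{-1/2}$, which is larger. Bounded $k$ is treated as before. □

## 4 Adaptive choice of the level

In case (ii) of Theorem 3.1, the optimal sample fraction can be estimated in the usual sense.

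**Proposition 4.1.** *Under the conditions of Theorem 3.1(ii), suppose that $\sigma$ has a unique minimizer $t_0$ among the zeros of $B$. Then there is a statistic $\hat k$ whose ratio to any optimal level tends to one in probability.*

*Proof.* Let $\hat r'$ be the estimator of $r$ at the level $[k_1/2]$. The proof of Proposition 2.1 gives $\hat r'=r+2^{-r}\delta y_1+o_p(y_1)$. Hence
$$\hat\delta=\frac{\hat r-\hat r'}{(1-2^{-\hat r})\,\hat y_{k_1}}$$
is consistent for $\delta$, and solving (2.2) gives a consistent estimator $\hat\xi$ of $\xi$. The zeros of $B$ are simple and their number is locally constant, so $t_0$ is a continuous function of $(r,\xi)$ near the true value. Take $\hat k=[t_0(\hat r,\hat\xi)\,k_1]$. □

Such consistency does not deliver the optimal error. The next result applies to $\overline M_{\hat k}$ for every data-driven $\hat k$. Its proof iterates a two-point argument of the kind used by Hall and Welsh (1984), by a standard nesting device. See Zhou (2026, Theorem 5) for a related bound on confidence sets.

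**Theorem 4.1.** *Let $F_0$ satisfy the conditions of Theorem 3.1(ii), and let $2r/(1+4r)<a<(1-\varepsilon)/2$. For every sequence of statistics $T_n$ there is a parent $F$ satisfying (1.1), with $(\gamma,r,\xi)$ arbitrarily close to those of $F_0$, under which*
$$e_n^*(\overline M)\asymp n^{-(1-\varepsilon)/2}\qquad\text{and}\qquad\limsup_{n\to\infty}P_F\big(|T_n-\gamma_F|\ge n^{-a}\big)>1/3 .$$

*Proof.* For large $x$, the hazard rate of $\ln X$ is $\varphi(x)=1/\eta(1-F(e^x))$. Integration and substitution show that (1.1) is equivalent to
$$\varphi(x)=\alpha+c'e^{-\nu x}+c''e^{-2\nu x}+o(e^{-2\nu x}),\qquad c'\ne0, \tag{4.1}$$
with $\gamma=1/\alpha$, $r=\nu/\alpha$ and $\xi=2-\alpha c''/c'^2$. Let $\alpha$, $\nu$, $r$ refer to $F_0$. Fix $a'\in(2r/(1+4r),a)$, and put
$$x(n)=\frac{a'\ln n}{2\nu},\qquad d(n)=16\alpha^2n^{-a}.$$

We construct parents $F_j$ with hazard rates $\varphi_j\ge\varphi_0$ and limits $\alpha_j\in[\alpha,2\alpha)$. Given $F_{j-1}$, consider the two hazard rates $\varphi_{j-1}$ and $\varphi_{j-1}+d(n)1_{\{x>x(n)\}}$. For large $n$ their tail indices differ by at least $4n^{-a}$. The Kullback–Leibler divergence between the two samples of size $n$ is at most
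$$n\int_{x(n)}^\infty\{1-F_{j-1}(e^x)\}\frac{d(n)^2}{2\varphi_{j-1}(x)}\,dx=O\big(n^{1-2a-a'/(2r)}\big)\longrightarrow0 .$$
For a large $n=n_j$, their total variation distance is therefore at most $0.1$. Under one of the two parents, which we call $F_j$, the error of $T_{n_j}$ is at least $2n_j^{-a}$ with probability at least $0.45$.

Choose the $n_j$ increasing so fast that $\sum_jd(n_j)$ is as small as we wish, and
$$d(n_j)e^{2\nu x(n_j)}\le2^{-j},\qquad\sum_{i>j}d(n_i)\le\alpha^2n_j^{-a},\qquad n_j\{1-F_0(e^{x(n_{j+1})})\}\le0.1 .$$
Let $F$ have hazard rate $\lim\varphi_j$. By the first inequality, $\sum_{j:\,x(n_j)\ge x}d(n_j)=o(e^{-2\nu x})$. So $F$ satisfies (4.1) with the same $\nu,c',c''$ and with $\lim\alpha_j$ in place of $\alpha$. The conditions of Theorem 3.1(ii) are open, so they hold for $F$.

By the second inequality, $|\gamma_F-\gamma_{F_j}|\le n_j^{-a}$. By the third, samples of size $n_j$ from $F$ and $F_j$ are within total variation distance $0.1$. Thus $P_F(|T_{n_j}-\gamma_F|\ge n_j^{-a})\ge0.35$ for all $j$. □

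## 5 Quantile estimation

Let $\chi_p=U(1/p)$ and $c_n=(k+1)/\{(n+1)p\}$. Beirlant *et al.* (2008) insert $\overline M_k$ in the estimators of Weissman (1978) and of Matthys *et al.* (2004), obtaining
$$\hat\chi_{p,k}=X_{n-k,n}\,c_n^{\overline M_k},\qquad\hat\chi^*_{p,k}=\hat\chi_{p,k}\exp\Big\{\overline M_k\,\hat\beta\Big(\frac{k+1}{n+1}\Big)^{\hat r}\frac{1-c_n^{-\hat r}}{\hat r}\Big\}.$$
The two have the same limit law at the usual levels. Cancellation occurs for both, but at different levels and under different conditions.

**Theorem 5.1.** *Assume (1.1), (1.2), $p=O(1/n)$ and $\ln(1/p)=O(\ln n)$.*

*(i) If $B$ changes sign at $t_0$, there are deterministic levels $k_n\sim t_0k_1$ such that*
$$\frac{\sqrt{k_1}}{\ln c_n}\Big(\frac{\hat\chi^*_{p,k_n}}{\chi_p}-1\Big)\xrightarrow{d}Normal(0,\gamma^2\sigma^2(t_0)).$$

*(ii) If $\kappa\beta>0$, then for every $\tau$ there are deterministic levels*
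$$k_n\sim n\Big\{\frac{1+2r}{r\kappa\beta\ln(1/p)}\Big\}^{1/r}$$
*such that $\hat\chi_{p,k_n}/\chi_p-1=O_p\big(n^{-1/2+\varepsilon(r+1/2)}\ln n\big)$.*

*Proof.* Let $s=k/n$ and $y=y(s)$. Since $\ln X_{n-k,n}=\ln U(1/s)+O_p(k^{-1/2})$,
$$\ln(\hat\chi_{p,k}/\chi_p)=(\overline M_k-\gamma)\ln(s/p)-R(s)+O_p(k^{-1/2}), \tag{5.1}$$
where
$$R(s)=\int_p^s\{\eta(u)-\gamma\}\frac{du}u=\frac{\gamma y}r\{1-(p/s)^r\}+O(y^2).$$

(i) For $t$ near $t_0$, section 2 and Proposition 3.1 show that the exponent in $\hat\chi^*_{p,k}$ equals $R^*_n(t)+O_p(k_1^{-1/2})$, where
$$R_n^*(t)=\mu_n(t)\,\bar y(s_1)\,t^{\bar r}\,\frac{1-(p/s)^{\bar r}}{\bar r}=R(s)+O(y_1^2).$$
Here we used that $a\mapsto(1-c^{-a})/a$ is Lipschitz near $r$, uniformly in $c\ge1$. Thus
$$\ln(\hat\chi^*_{p,k}/\chi_p)=\nu_n(t)+\{\overline M_k-\mu_n(t)\}\ln(s/p)+O_p(k_1^{-1/2}),$$
with
$$\nu_n(t)=\{\mu_n(t)-\gamma\}\ln(s/p)-R(s)+R^*_n(t)=\gamma y_1^2\ln(s/p)\{B(t)+o(1)\}.$$
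The function $\nu_n$ has Lipschitz constant $O(\ln n)$ and a zero $t_n\to t_0$. Take $k_n=[t_nk_1]$ and apply Proposition 3.1, noting that $\ln(s/p)\sim\ln c_n\asymp\ln n$.

(ii) Let $y=x/\{\kappa\ln(1/p)\}$, with $x$ in a compact subset of $(0,\infty)$. This is possible because $\kappa\beta>0$. Then $\ln(s/p)\sim\ln(1/p)$ and $y_1\ln n=o(y)$. By (3.1), $\mu_n(t)-\gamma\sim\gamma\kappa wy^2$, and so
$$\{\mu_n(t)-\gamma\}\ln(s/p)-R(s)=\gamma y\{wx-1/r+o(1)\}.$$
The left side therefore vanishes at some $x_n\to(1+2r)/r$. Rounding the corresponding level changes it by $O(\ln n/k)$. At that level $t^r(1+|\ln t|)=O(1/|y_1|)$. Hence (3.2) and (5.1) give an error $O_p\{\ln n/(|y_1|\sqrt{k_1})\}$, which is the stated order. □

Part (ii) applies to the Fréchet parent. For $\varepsilon=0.005$ it gives the rate $n^{-0.4925}\ln n$, even for $\tau=1$, where $B$ has no zero.

## 6 Burr parents and a fixed external sample fraction

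For $n\le5000$, the choice $k_1=[n^{0.995}]$ uses more than 95% of the sample. It is natural to ask whether the cancellation survives when $k_1/n$ does not tend to zero, so that $\hat r$ need not be consistent. For Burr parents it does, however wrong the limit of $\hat r$ may be.

**Theorem 6.1.** *Let $F$ be a Burr distribution, so that $\eta(s)=\gamma/(1-s^r)$, and let $k_1=[\theta n]$ with $0<\theta<1$. Let $\hat r$ be any statistic, possibly constant, with $\hat r=\tilde r+O_p(n^{-1/2})$ for some $\tilde r>0$. Then there is $s_0\in(0,1)$ such that*
$$\overline M_{[s_0n]}-\gamma=O_p(n^{-1/2}).$$

*Proof.* Let $V$ be uniform on $(0,\theta)$ and $W=V^{\tilde r}$. By Lemma 2.1, $\hat\beta=\tilde\beta+O_p(n^{-1/2})$, where
$$\tilde\beta=\frac{\operatorname{Cov}(W,\eta(V))}{\operatorname{Cov}(W,W\eta(V))},\qquad\tilde\beta-1=\frac{\operatorname{Cov}(W,(1-W)\eta(V))}{\operatorname{Cov}(W,W\eta(V))}.$$
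Both covariances in the first ratio are positive, being covariances of increasing functions of $V$. The same lemma gives, for fixed $s\in(0,1)$,
$$\overline M_{[sn]}-\gamma=\frac\gamma s\int_0^s\frac{u^r-\tilde\beta u^{\tilde r}}{1-u^r}\,du+O_p(n^{-1/2}).$$

If $\tilde r=r$, then $\tilde\beta=1$ and the integral vanishes for all $s$. If $\tilde r>r$, then $(1-u^{\tilde r})/(1-u^r)$ is increasing, as the slope of a chord of a convex power function. Hence $\tilde\beta>1$, and the integral is positive for small $s$ and tends to $-\infty$ as $s\uparrow1$. If $\tilde r<r$, the same ratio is decreasing and $0<\tilde\beta<1$. The integral is then negative for small $s$ and tends to $+\infty$. In each case it has a zero $s_0\in(0,1)$. □

**Remark 6.1.** The estimator of section 2.2 satisfies the hypothesis for $\tau\in\{0,1\}$ and $\theta$ close to one. By Lemma 2.1, it suffices that $P/Q$, evaluated at the $m_j(\theta)$, be finite and positive. As $\theta\uparrow1$, we have $\ln U(1/\theta)\to-\infty$ while $E|\ln X|^3<\infty$, so that $m_j(\theta)/m_1(\theta)^j\to1$. Therefore $\tilde r\to\ln(4/3)/\ln(3/2)\approx0.71$ for $\tau=0$, and $\tilde r$ tends to about $2.30$ for $\tau=1$. Neither limit depends on the true $\rho$.

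## 7 Some general comments

1. In case (ii) of Theorem 3.1, the optimal level is essentially a solution of $\mu_n(k/k_1)=\gamma$, so it carries information about the unknown $\gamma$. By Theorem 4.1, an efficiency measured at that level cannot be guaranteed by any rule for choosing $k$. Comparisons at data-driven levels are not affected by this objection.

2. In the preprint version of Beirlant *et al.* (2008), the relative efficiency of $\hat\chi^*$ based on $\overline M$, for the Burr parent with $\rho=-0.5$ and $\tau=0$, rises from 1.75 to 3.25 as $n$ goes from 200 to 5000. No tabulated efficiency based on $\overline{\overline M}$ exceeds 1.40. This agrees qualitatively with the contrast between Theorem 3.1 and Proposition 3.3. Our results are asymptotic, however, and do not predict those numbers. Under (1.2), a zero $t_0>1$ is not even an admissible level until $n>t_0^{1/\varepsilon}$.

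3. We have not determined $e_n^*(\overline M)$ when $\lambda=\lambda_\pm$. When $\kappa\delta=0$ we have only the upper bound of Theorem 3.1(i), for $(\kappa,\delta)\ne(0,0)$. Theorems 5.1 and 6.1 exhibit levels with the stated errors and do not assert that these levels are optimal.

## References

[1] Beirlant, J., Figueiredo, F., Gomes, M. I. and Vandewalle, B. (2008). Improved reduced-bias tail index and quantile estimators. *J. Statist. Planning and Inference* **138**, 1851-1870.

[2] Caeiro, F. and Gomes, M. I. (2011). Asymptotic comparison at optimal levels of reduced-bias extreme value index estimators. *Statistica Neerlandica* **65**, 462-488.

[3] Caeiro, F., Gomes, M. I. and Henriques-Rodrigues, L. (2009). Reduced-bias tail index estimators under a third-order framework. *Comm. Statist. Theory and Methods* **38**, 1019-1040.

[4] Fraga Alves, M. I., Gomes, M. I. and de Haan, L. (2003). A new class of semi-parametric estimators of the second order parameter. *Portugaliae Mathematica* **60**, 193-213.

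[5] Gomes, M. I., Figueiredo, F. and Neves, M. M. (2012). Adaptive estimation of heavy right tails: resampling-based methods in action. *Extremes* **15**, 463-489.

[6] Gomes, M. I. and Martins, M. J. (2002). "Asymptotically unbiased" estimators of the tail index based on external estimation of the second order parameter. *Extremes* **5**, 5-31.

[7] Gomes, M. I., Martins, M. J. and Neves, M. (2007). Improving second order reduced bias extreme value index estimation. *RevStat* **5**, 177-207.

[8] Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079-1084.

[9] Henriques-Rodrigues, L., Caeiro, F. and Gomes, M. I. (2026). Nonlinear reduced-bias extreme value index estimators: a comparative study. arXiv:2610.34308.

[10] Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3**, 1163-1174.

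[11] Matthys, G., Delafosse, E., Guillou, A. and Beirlant, J. (2004). Estimating catastrophic quantile levels for heavy-tailed distributions. *Insurance: Mathematics and Economics* **34**, 517-537.

[12] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* **73**, 812-815.

[13] Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
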